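# Distribution-free Contextual Dynamic Pricing without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts personalized prices and observes only whether each customer buys. The customer's utility is an unknown function of the context and the price, plus market noise with an unknown Lipschitz distribution. The known policies with optimal regret $\tilde O(T^{2/3})$ estimate the utility by posting random prices over the whole range of valuations. This step fails when the noise is unbounded, when prices are restricted, or when the price enters the utility nonlinearly. The best general bound is then $\tilde O(T^{3/4})$. We determine the minimax regret with no such restriction, for utility classes of metric entropy $H$. For every fixed sequence of contexts and feasible price sets, we obtain regret $\tilde O(H^{1/3}T^{2/3})$, which is optimal in both $H$ and $T$. If the contexts may react to past prices and sales, the problem is strictly harder: for polylogarithmic $H$, the minimax regret is $\tilde\Theta(T^{11/15})$. Neither of our policies needs the utility to be identifiable.

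## 1 Introduction

In contextual dynamic pricing, a seller learns about demand from purchase decisions while trying to earn revenue. Luo, Sun and Liu (2024) studied the valuation model $v=x^\top\theta_0+z$, in which both $\theta_0$ and the distribution $F$ of the noise $z$ are unknown. They showed that, given an estimate $\hat\theta$, pricing becomes a perturbed linear bandit whose actions have one nonzero entry. Their regret bound is $\tilde O(T^{2/3})$ plus a term proportional to the accumulated error $\|\hat\theta-\theta_0\|_1$. They did not bound this term.

Later work controlled it with one device. If all valuations lie in $[0,p_{\max}]$ and the price is uniform on this interval, then the purchase indicator times $p_{\max}$ is unbiased for the valuation. The optimal guarantees for Lipschitz noise rest on this identity. It fails in three common situations:

- Valuations may leave the price range, as they do under the Gaussian and Cauchy mixtures used by Luo, Sun and Liu.
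- The seller may be limited to a price ladder or to a customer-specific band.
- The price may act through income effects, reference effects or other nonlinear terms.

In these situations the parameter need not be identifiable at all.

We ask whether identification is needed. We study the general binary choice model
$$y_t=\mathbf 1\{g_0(x_t,p_t)+z_t\ge0\},$$
where $g_0$ lies in a known class of metric entropy $H$ and $p_t$ must lie in an arbitrary feasible set. The standard method that avoids estimation is EXP4 on a cover of the pairs $(g,F)$. At accuracy $\epsilon$ there are $1/\epsilon$ prices, and the cover has logarithmic size $H+O(1/\epsilon)$. These two quantities multiply, which gives regret $\tilde O(T^{3/4})$ even for small $H$.

We show that this rate is not optimal, and that the optimal rate depends on how the contexts arise. For polylogarithmic $H$, and up to logarithmic factors, the results are as follows.

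| Contexts | Previous upper bound | Minimax regret |
|---|---|---|
| Arbitrary, fixed in advance | $T^{3/4}$ | $T^{2/3}$ (Theorem 1, Proposition 1) |
| Depending on past prices and sales | $T^{3/4}$ | $T^{11/15}$ (Theorems 2 and 3) |

Our first policy, Sticky-Audit Pricing (SAP), keeps an upper confidence bound on demand for every candidate utility and prices by weighted medians of these bounds. To detect that a median is too low, it tests a single demand level throughout a block of periods. The evidence then concerns one quantile of $F$, so a candidate can be rejected without learning the rest of $F$. In the model of Luo, Sun and Liu, SAP has regret $\tilde O(d^{1/3}T^{2/3})$ for every fixed sequence of covariates. It needs neither their estimation term nor their quadratic revenue condition.

Reactive contexts can defeat such tests. Our second policy, Calibrated-Anchor Pricing (CAP), combines calibrated forecasts with the monotonicity of $F$. A matching lower bound shows that its exponent $11/15$ cannot be improved.

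### 1.1 Related Work

**Non-contextual dynamic pricing.** The rate $T^{2/3}$ goes back to Kleinberg and Leighton (2003). Xu and Wang (2022) showed that this exponent is necessary for Lipschitz noise.

**Contextual dynamic pricing.** Javanmard and Nazerzadeh (2019) treated known or parametric noise. For unknown noise, Xu and Wang (2022) obtained $\tilde O(T^{3/4})$ with EXP4 (Auer et al., 2002). Uniform price exploration was used by Fan, Guo and Yu (2024) and by Luo, Sun and Liu (2022).

The closest results are those of Tullii et al. (2024) and Gong, You and Zhang (2025). The former obtained $\tilde O(d^{2/3}T^{2/3})$ for linear valuations and adaptive contexts. The latter obtained a cube-root dependence on the complexity of a valuation class, for i.i.d. contexts and a regression oracle with a uniform error guarantee. Xu and Wang (2026) allowed atoms, and Gong et al. (2026) allowed higher smoothness. All four papers require utility equal to valuation minus price, and a price range that covers all valuations. Wang and Chen (2025) allowed an unknown price coefficient, under smoothness, strongly unimodal revenue and nondegenerate i.i.d. contexts.

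**Bandit algorithms.** We use several known tools.

- SAP uses the binned confidence bounds of Luo, Sun and Liu (2024), exploration inversely proportional to a gap (Abe and Long, 1999), and multiplicative weights.
- Its removal of over-optimistic candidates resembles regret balancing (Pacchiano et al., 2020). Random checks at several time scales appear in non-stationary bandits (Auer, Gajane and Ortner, 2019; Wei and Luo, 2021).
- CAP uses layered elimination (Auer, 2002) and two-point randomized forecasts from calibration (Foster, 1999; Gupta et al., 2022).
- Our lower bound uses gradual disclosure of hidden variables, as in Aumann and Maschler (1995).

The audits of a single demand level, the anchor test and the lower-bound construction are, to our knowledge, new.

### 1.2 Notation and Paper Organization

We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $\operatorname{sgn}(0)=1$. A tilde on $O$ or $\Theta$ hides logarithmic factors. Besides the Azuma–Hoeffding inequality, we use two standard facts. Hoeffding's lemma states that $\mathbb E e^{\lambda(y-\mathbb Ey)}\le e^{\lambda^2/8}$ for $y\in[0,1]$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

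Section 2 gives the model and the policies. Section 3 states the results and outlines the proofs. Section 4 concludes, and the Appendix completes the proofs.

## 2 Methodology

### 2.1 Problem Setting

The horizon $T\ge2$ is known. In period $t$ the seller observes a context $x_t$ and a nonempty closed set $\mathcal P_t\subseteq[0,1]$. She posts $p_t\in\mathcal P_t$ and observes $y_t=\mathbf 1\{g_0(x_t,p_t)+z_t\ge0\}$. The noise $z_t$ has distribution function $F$ and is independent of the past and of $(x_t,\mathcal P_t,p_t)$.

**Assumption 1.** $F$ is Lipschitz with a known constant.

**Assumption 2.** $g_0$ belongs to a known, uniformly bounded class $\mathcal G$ of functions that are nonincreasing in the price.

After rescaling and shifting both utility and noise, we may suppose that $F$ is $1$-Lipschitz and that all utilities lie in $[0,W]$ for an integer $W\ge1$. Constants $C$ depend only on $W$. Put $\iota=5\log(2WT)$.

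The link $G(u)=1-F(-u)$ is nondecreasing and $1$-Lipschitz. Demand and regret are
$$D_t(p)=G(g_0(x_t,p)),\qquad R_T=\sum_{t=1}^T\Big\{\sup_{p\in\mathcal P_t}pD_t(p)-p_tD_t(p_t)\Big\}.$$

Contexts are **oblivious** if the sequence $(x_t,\mathcal P_t)$ is fixed in advance. It may depend on $g_0$ and $F$. By conditioning, this covers every process independent of the noise and of the seller's randomization. Contexts are **adaptive** if $(x_t,\mathcal P_t)$ may also depend on earlier prices and purchase decisions.

Let $H(\kappa)$ be the larger of $1$ and the logarithm of the $\kappa$-covering number of $\mathcal G$ in the supremum norm. Both policies use a finite cover $\{g_\theta:\theta\in\Theta\}$ with values in $[0,W]$. We call its members *candidates*, and $\theta^*$ denotes a candidate closest to $g_0$.

Both policies also take an integer $K$ and set $\epsilon=1/K$. Let $\mathcal S_t$ contain the smallest point of $\mathcal P_t$ in each interval $[i\epsilon,(i+1)\epsilon)$ that meets $\mathcal P_t$. Then $|\mathcal S_t|\le K+1$. Since demand is nonincreasing,
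$$V_t^*:=\max_{p\in\mathcal S_t}pD_t(p)\ \ge\ \sup_{p\in\mathcal P_t}pD_t(p)-\epsilon.\tag{1}$$

### 2.2 SAP Algorithm

SAP uses an $\epsilon$-cover with $\log|\Theta|\le H=H(\epsilon)$. By appending dummy periods we may assume $T=2^J$.

Candidate $\theta$ places price $p$ in the *bin* $b_{\theta,t}(p)=\lfloor Kg_\theta(x_t,p)\rfloor$. There are $M=KW+1$ bins. The sequence $\xi_b=G((b-1)\epsilon)$ is nondecreasing, and
$$\xi_b\le D_t(p)\le\xi_b+3\epsilon\qquad\text{for }b=b_{\theta^*,t}(p).\tag{2}$$
Thus each candidate proposes a perturbed linear bandit, and at least one proposal is correct.

#### 2.2.1 Outer Algorithm

Each candidate supplies a bound $U_{\theta,t}(p)\in[0,1]$ on demand, maintained by Inner Algorithm B. For each *scale* $j\in[J]$, the horizon is cut into consecutive *blocks* of length $2^j$. Each scale has a probability vector $w^j$ on $\Theta$. It starts uniform and is changed by Inner Algorithm A at the end of each block of that scale.

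Let $m_{j,t}(p)$ be a median of $U_{\theta,t}(p)$ under $w^j$, so that each of $\{U\ge m\}$ and $\{U\le m\}$ has weight at least $1/2$. Define
$$\bar U_t(p)=\max_jm_{j,t}(p),\qquad V_t=\max_{p\in\mathcal S_t}p\bar U_t(p).$$
A price attaining $V_t$ is *greedy*. Ties are broken by fixed rules throughout.

For a demand *level* $q\in\mathcal L=\{\epsilon,2\epsilon,\dots,1\}$, define
$$p_t(q)=\min\{p\in\mathcal S_t:pq\ge V_t+\epsilon\},\qquad\Gamma_t(q)=q-\bar U_t(p_t(q)),$$
provided the set is nonempty. This is the lowest price that would beat $V_t$ by $\epsilon$ if it sold with probability $q$. Since $p\bar U_t(p)\le V_t$, we have $\epsilon\le\Gamma_t(q)\le1$.

**Algorithm 1 (SAP).** Draw an independent uniform level $q_I\in\mathcal L$ for every block $I$. In period $t$:

1. Draw an independent label $\ell_t$. It equals $0$ with probability $1/2$, and each $j\in[J]$ with probability $1/(2J)$.
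2. If $\ell_t=0$, draw a fresh uniform level $q_t$. If $\ell_t=j$, set $q_t=q_I$, where $I$ is the current block of scale $j$.
3. If $p_t(q_t)$ exists, post it with probability $\epsilon/\Gamma_t(q_t)$. Such a period is a *probe*. In every other case post the greedy price.
4. Observe $y_t$. If $\ell_t=0$, run Inner Algorithm B.
5. Run Inner Algorithm A for every block that ends at $t$.

#### 2.2.2 Inner Algorithm A

Let $I$ be a block of scale $j$. Write $w=w^j$ and $\Gamma_t=\Gamma_t(q_I)$. For candidates $\theta,\theta'$ and a bin $c$, define
$$Z_I(\theta,c,\theta')=\sum_t\Gamma_t\,(y_t-q_I+\Gamma_t/2).$$
The sum runs over the probes $t\in I$ with
$$\ell_t=j,\qquad b_{\theta,t}(p_t)\ge c,\qquad U_{\theta',t}(p_t)\le\bar U_t(p_t).$$
A large value means that $\theta$ has located periods in which $\theta'$ underestimates demand.

Put $A_I(\theta,\theta')=\mathbf 1\{\max_cZ_I(\theta,c,\theta')\ge\iota/4\}$. The gain and loss of $\theta$ are
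$$a_I(\theta)=\sum_{\theta'}w(\theta')A_I(\theta,\theta'),\qquad l_I(\theta)=\sum_{\theta'}w(\theta')A_I(\theta',\theta).$$
They have the same $w$-average, denoted $\bar A_I$. The new probability vector is
$$w^+(\theta)=w(\theta)\,\frac{1+a_I(\theta)/4-l_I(\theta)/2}{1-\bar A_I/4}.\tag{3}$$

#### 2.2.3 Inner Algorithm B

Only periods with label $0$ are used here. Suppose that $n$ earlier such periods fell in the same $\theta$-bin as $p$, with mean outcome $\bar y$. Set
$$U_{\theta,t}(p)=\min\{1,\ \bar y+3\epsilon+\sqrt{\iota/n}\},$$
with value $1$ if $n=0$. A wrong candidate can remain over-optimistic, so candidates may be *retired*. A retired candidate has $U_{\theta,t}\equiv0$ from then on.

Define, for every period,
$$X_t=p_t\big(\bar U_t(p_t)-y_t-8\epsilon\big).$$
In a period with label $0$, let $j_t$ be a scale attaining $\bar U_t(p_t)$, and put
$$E_t=\{\theta:U_{\theta,t}(p_t)\ge\bar U_t(p_t)\},\qquad\chi_t(\theta)=\frac{\mathbf 1\{\theta\in E_t\}}{2w^{j_t}(E_t)}\in[0,1].$$
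Each candidate has counters $Q_{\theta,j}$, initially zero. Update
$$Q_{\theta,j_t}\leftarrow\big(Q_{\theta,j_t}+\chi_t(\theta)X_t\big)_+,$$
and retire $\theta$ if this exceeds $B=3MK\iota^2$.

### 2.3 CAP Algorithm

CAP uses a $(1/T)$-cover of minimal size. Put $\bar H=H(1/T)+\iota$. Let $K=2^J$ be the largest power of two not exceeding
$$\min\{(T/\bar H)^{1/3},\ (T^4/\bar H)^{1/15}\}.$$
If this minimum is below $2$, our bound holds for every policy, so assume $K\ge2$. Put $r=\lceil(K/\bar H)^{1/4}\rceil$.

#### 2.3.1 Outer Algorithm

There is one forecaster for each accuracy $\Delta_j=2^{-j}$, $j\in[J]$.

**Algorithm 2 (CAP).** In period $t$, set $\mathcal A_1=\mathcal S_t$.

1. For $j=1,\dots,J$, obtain forecasts $\hat D_j(p)$ for $p\in\mathcal A_j$ from forecaster $j$, and set
$$\mathcal A_{j+1}=\Big\{p\in\mathcal A_j:\ p\hat D_j(p)\ge\max_{p'\in\mathcal A_j}p'\hat D_j(p')-18\Delta_j\Big\}.$$
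2. *Call* one forecaster, choosing $j$ with probability $\gamma_j=2^{j-1}/(K-1)$. It posts a price from $\mathcal A_j$, and it alone is updated.

#### 2.3.2 Inner Algorithm

Fix a forecaster with accuracy $\Delta$ and active set $\mathcal A$. Let $\sigma=\Delta/(4r)$. The choice of $K$ gives $\sigma\ge1/T$. In each call the forecaster draws a level $q\in\{0,\sigma,\dots,1\}$ as its prediction. All counts below refer to its own calls.

Candidate $\theta$ gives price $p$ the *score* $s_\theta=\sigma\lfloor g_\theta(x_t,p)/\sigma\rfloor$ and the bin $\lfloor g_\theta(x_t,p)/\Delta\rfloor$.

- A $\theta$-bin is *full* once it has received $n_1=\lceil\iota/\Delta^2\rceil$ calls. Their mean outcome is denoted $\bar y_\theta$.
- A level $q$ is *mature* once it has been drawn in $n_2=\lceil4\bar H/\sigma^2\rceil$ calls. Its *anchor* $c_\theta(q)$ is a median of the scores $s_\theta$ in those calls, chosen among these scores.

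A *test* is a function $h(p,q)\in\{-1,0,1\}$ that may depend on the past and on $x_t$. For every $\theta$ we use the following tests.

- **Threshold tests.** For each level $q_0$ and each possible score $c$, use $\mathbf 1\{q=q_0,\ s_\theta\ge c\}$ and $-\mathbf 1\{q=q_0,\ s_\theta\le c\}$.
- **Anchor test.** Use $\operatorname{sgn}(s_\theta-c_\theta(q))$ if $q$ is mature and the $\theta$-bin is not full, and $0$ otherwise.
- **Bin test.** Use $\operatorname{sgn}(\bar y_\theta-q)$ if the $\theta$-bin is full and $|\bar y_\theta-q|\ge5\Delta$, and $0$ otherwise.

Each test has a weight $w_h$, initially $1$. For $p\in\mathcal A$, put $f_p(q)=\sum_hw_hh(p,q)$ and define a distribution $\nu_p$ on levels by the first applicable rule:

1. If $f_p(0)\le0$, use the point mass at $0$.
2. If $f_p(1)\ge0$, use the point mass at $1$.
3. Choose adjacent levels with $f_p(q)>0\ge f_p(q+\sigma)$, and mix them so that $f_p$ has mean zero.

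The forecast $\hat D(p)$ is the mean of $\nu_p$.

When called, the forecaster posts a price whose $\nu_p$ puts mass at least $1/2$ on immature levels, if there is one. Otherwise it posts a uniformly random price from $\mathcal A$. It then draws $q_t\sim\nu_{p_t}$, observes $y_t$, and updates
$$w_h\leftarrow w_h\big(1+\sigma h_t(y_t-q_t)-\sigma^2|h_t|\big),\qquad h_t=h(p_t,q_t).$$

**Remark 1.** Both policies run in time polynomial in $|\Theta|$ and $T$. For a parametric class this is polynomial in $T$ at fixed dimension, but exponential in the dimension. Neither policy enumerates noise distributions.

## 3 Theory

Assumptions 1 and 2 hold throughout.

**Theorem 1.** *For oblivious contexts and any integer $K\le T$, SAP satisfies*
$$\mathbb ER_T\le C\big(T/K+H(1/K)\,K^2\log^3T\big).$$
*In particular, with $H=H(1/T)$ and $K=\lceil(T/H)^{1/3}/\log T\rceil$,*
$$\mathbb ER_T\le CH^{1/3}T^{2/3}\log T.$$

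Standard covering bounds give the following consequence.

**Corollary 1.** *Let $v_t=x_t^\top\theta_0+z_t$, with $x_t\in[-1,1]^d$ and $\|\theta_0\|_1$ bounded by a known constant. For every Lipschitz $F$ and every fixed sequence of covariates and feasible sets, SAP has regret $\tilde O(d^{1/3}T^{2/3})$. If $\theta_0$ is known to be $s$-sparse, the regret is $\tilde O(s^{1/3}T^{2/3})$.*

The first bound also holds for any bounded utility that is nonincreasing in price and Lipschitz in a bounded $d$-dimensional parameter. The dependence on $H$ in Theorem 1 cannot be improved in general.

**Proposition 1.** *For every $m\in[T]$ there are a class with $\log|\mathcal G|=O(m\log T)$ and a fixed context sequence on which every policy has worst-case expected regret $\Omega(m^{1/3}T^{2/3})$.*

We next turn to adaptive contexts.

**Theorem 2.** *For adaptive contexts, CAP satisfies*
$$\mathbb ER_T\le C\big(\bar H^{1/15}T^{11/15}+\bar H^{1/3}T^{2/3}\big)\log^2T.$$

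**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $T$, some class with $W=1$ and $|\mathcal G|\le T$ has the following property. For every policy there are $g_0\in\mathcal G$, a $1$-Lipschitz $F$ and adaptive contexts with $\mathcal P_t=[0,1]$ such that*
$$\mathbb ER_T\ge c\,T^{11/15}(\log T)^{-4/15}.$$

**Remark 2.** On the class of Theorem 3, SAP has regret $O(T^{2/3}\log^{4/3}T)$ for every fixed context sequence. The two exponents therefore occur for the same class, with a correctly specified model and i.i.d. noise.

**Remark 3.** That class consists of $1$-sparse linear utilities whose features depend on the price. Theorem 3 does not apply to the special form $x^\top\theta-p$. It is therefore consistent with the result of Tullii et al. (2024).

### 3.1 Proof Outline for Theorem 1

The *state* in period $t$ consists of the weights and the functions $U_{\theta,t}$ in force during that period. Obliviousness is used only in the first lemma.

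**Lemma 1.** *The level $q_I$ is independent of the sequence of states in the periods of $I$. Moreover, $\mathbb EX_t=2\,\mathbb E[X_t\mathbf 1\{\ell_t=0\}]$.*

**Lemma 2.** *With probability at least $1-T^{-3}$, the candidate $\theta^*$ is never retired and $U_{\theta^*,t}(p)\ge D_t(p)$ for all $t$ and $p$.*

The weight of $\theta^*$ starts at $1/|\Theta|$ and cannot exceed $1$. This limits both its gains and the movement of all the weights.

**Lemma 3.** *For each scale $j$, with sums over the blocks of that scale,*
$$\mathbb E\sum_Ia_I(\theta^*)\le10H,\qquad 1+\mathbb E\sum_I\sum_\theta\big(w^+(\theta)-w(\theta)\big)_+\le9H.$$

The second bound shows that the seller earns nearly $V_t$ on average. The first shows that $V_t$ is on average not much below the optimum.

**Lemma 4.** $\ \mathbb E\sum_t(V_t-p_ty_t)\le9\epsilon T+36JH(B+1)$.

**Lemma 5.** $\ \mathbb E\sum_t(V_t^*-V_t)\le5\epsilon T+CHK^2J^2\iota$.

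**Combination.** Add (1) and Lemmas 4 and 5, and use $B\le6WK^2\iota^2$. This gives the first bound of Theorem 1. The second follows by substitution when $(T/H)^{1/3}\ge\log T$, and from $R_T\le T$ otherwise. ∎

### 3.2 Proof Outline for Theorem 2

The exponent comes from the following count, which ignores logarithms and entropy. At accuracy $\epsilon$, about $\epsilon^{-3}$ observations fall in bins that are not yet full. Anchors of precision $\sigma$ cost $\sigma^{-3}$ periods. Once they exist, the mean forecast error on those observations is $O(\sigma)$, so only $\sigma\epsilon^{-4}$ of them have error above $\epsilon$. An error at one of $1/\epsilon$ prices is sampled with probability $\epsilon$. Hence about $\sigma^{-3}+\sigma\epsilon^{-5}$ periods contain an error. The best choice of $\sigma$ gives $\epsilon^{-15/4}$, and equating this to $T$ gives $\epsilon T=T^{11/15}$.

The next two lemmas make this precise for one forecaster. Write $D_t$ for $D_t(p_t)$.

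**Lemma 6.** *With probability at least $1-2/T$, for every test and every initial sequence of calls,*
$$\sum_th_t(D_t-q_t)\le4\sigma\sum_t|h_t|+2\bar H/\sigma.\tag{4}$$

Say that the forecaster *errs* in period $t$ if $\max_{p\in\mathcal A}|\hat D(p)-D_t(p)|>9\Delta$.

**Lemma 7.** *The expected number of periods in which the forecaster errs and is called is at most*
$$N(\Delta)=C\left(\frac{\bar H}{\sigma^3}+\frac{K\sigma\iota}{\Delta^4}+\frac{K\bar H}{\sigma\Delta}\right).$$

**Combination.** Let $e$ be the first forecaster that errs in period $t$, with $e=J+1$ if none does. By induction, for $i<e$ the set $\mathcal A_{i+1}$ contains a maximizer of revenue on $\mathcal S_t$, and all its prices earn at least $V_t^*-36\Delta_i$. So every price in $\mathcal A_j$ earns at least $V_t^*-72\Delta_{\min(j,e)}$.

Errors are determined before the call is drawn. Hence forecaster $j$ errs in at most $N(\Delta_j)/\gamma_j$ periods in expectation. Since $\gamma_j\Delta_j\le1/K$ and $1/\gamma_j\le2K\Delta_j$, we get from (1) that
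$$\mathbb ER_T\le CJT/K+CK\sum_{j=1}^J\Delta_j^2N(\Delta_j).$$
Using $\sigma=\Delta/(4r)$ and $\Delta\ge1/K$,
$$\Delta^2N(\Delta)\le C\big(K\bar Hr^3+K^2\iota/r\big)\le C\iota\big(K\bar H+K^{7/4}\bar H^{1/4}\big).$$
The choice of $K$ makes both $K^2\bar H$ and $K^{11/4}\bar H^{1/4}$ at most $T/K$. Thus $\mathbb ER_T\le CJ\iota T/K$, which is Theorem 2. ∎

### 3.3 Proof Outline for Theorem 3

There are $K$ prices with nearly equal revenue. For each price, each candidate specifies a short window of plays during which that price may be unusually profitable. A seller who knew the true candidate would concentrate on these windows.

The contexts adjust after each purchase decision so that every candidate predicts exactly the same probability of a sale. The data then carry no information about which candidate is true. Monotonicity of $F$ is the obstacle. A rare gain must be offset by a likely small loss, and this is impossible if demand at a lower utility is already known to equal the prediction. We therefore keep that demand slightly uncertain until the window opens. Appendix A.3 gives the construction.

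## 4 Conclusion

Distribution-free pricing does not require the utility to be identified. For fixed context sequences, the non-contextual exponent $2/3$ holds for every class of logarithmic entropy, every Lipschitz noise distribution and all price constraints. For reactive contexts, the worst-case exponent over such classes is $11/15$.

Three questions remain open. For the utility $x^\top\theta-p$ with adaptively chosen feasible sets, our results place the exponent only between $2/3$ and $11/15$. We have not shown that the factor $\bar H^{1/15}$ is necessary. Finally, it would be useful to replace the enumeration of candidates by an optimization oracle.

## Appendix A: Technical Proofs

### A.1 Proofs for SAP

**Proof of Lemma 1.** Generate all noises, labels, fresh levels, probe coins and block levels in advance, independently. Let $I$ have scale $j$. Change $q_I$ and keep all other variables fixed. Until $I$ ends, this changes only the prices and outcomes of periods in $I$ with label $j$. These affect no context, and they enter the state only through the update of $w^j$ after $I$. So the states in $I$ are functions of the other variables, which proves the first claim.

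The label $\ell_t$ is independent of the current state and of all block levels. Hence, given the state and $\ell_t$, the level $q_t$ is uniform. The conditional law of $X_t$ given the state therefore does not depend on $\ell_t$. This proves the second claim. ∎

**Proof of Lemma 2.** Consider the successive label-$0$ visits to one $\theta^*$-bin. By the Azuma–Hoeffding inequality, the mean of $y_t-D_t(p_t)$ over the first $n$ visits exceeds $\sqrt{\iota/n}$ in absolute value with probability at most $2e^{-2\iota}$. Exclude these events for all bins and all $n\le T$. By (2), as long as $\theta^*$ is not retired,
$$D_t(p)\le U_{\theta^*,t}(p)\le D_t(p)+6\epsilon+2\sqrt{\iota/n}\le D_t(p)+7\epsilon+K\iota/n.$$
Summing within each bin gives
$$\sum_{t:\ell_t=0}\big(U_{\theta^*,t}(p_t)-D_t(p_t)-7\epsilon\big)_+\le M+MK\iota(1+\log T).\tag{5}$$

Fix $j$ and put $u_t=\chi_t(\theta^*)p_t\mathbf 1\{\ell_t=0,\ j_t=j\}$. This number lies in $[0,1]$ and is determined before $y_t$. By Hoeffding's lemma,
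$$\exp\Big(8\epsilon\sum_tu_t(D_t(p_t)-y_t-\epsilon)\Big)$$
is a supermartingale from any starting time. By Ville's inequality, except with probability $JTe^{-\iota}$, the sum is at most $K\iota/8$ for every $j$ and every time interval.

If $u_t>0$, then $\bar U_t(p_t)\le U_{\theta^*,t}(p_t)$. The counter $Q_{\theta^*,j}$ is either zero or the sum of $u_t(\bar U_t(p_t)-y_t-8\epsilon)$ over some interval. It is thus at most the right side of (5) plus $K\iota/8$, which is less than $B$. So $\theta^*$ is never retired. The excluded probability is at most $2MTe^{-2\iota}+JTe^{-\iota}\le T^{-3}$. ∎

**Proof of Lemma 3.** Fix a block $I$ and condition on its past and on $q_I$. Fix $\theta'$ and $c$. Let $Z'$ be the part of $Z_I(\theta',c,\theta^*)$ coming from periods with $D_t(p_t)\le q_I-\Gamma_t$. On the event of Lemma 2, $Z'$ is the whole sum. For each of its terms, Hoeffding's lemma bounds the conditional expectation:
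$$\mathbb E\exp\big(4\Gamma_t(y_t-q_I+\Gamma_t/2)\big)\le\exp(2\Gamma_t^2-2\Gamma_t^2)=1.$$
Hence $\mathbb P(Z'\ge\iota/4)\le e^{-\iota}$.

The weights are fixed at the start of the block. We may therefore take a union bound over $c$ and *average* over $\theta'$. This gives $\mathbb El_I(\theta^*)\le Me^{-\iota}+T^{-3}$, so $\mathbb E\sum_Il_I(\theta^*)\le1$.

For $a,l\in[0,1]$ we have $1+a/4-l/2\ge(1+a/4)(1-l/2)$. Thus (3) gives
$$\log\frac{w^+(\theta^*)}{w(\theta^*)}\ge\frac{a_I(\theta^*)}5-l_I(\theta^*)+\frac{\bar A_I}4.$$
The left sides sum to at most $H$. Since $H\ge1$, we obtain $\mathbb E\sum_Ia_I(\theta^*)\le10H$ and $\mathbb E\sum_I\bar A_I\le8H$. Finally, (3) gives
$$\sum_\theta(w^+(\theta)-w(\theta))_+\le\frac43\sum_\theta w(\theta)\frac{a_I(\theta)+\bar A_I}4\le\bar A_I.\qquad∎$$

**Proof of Lemma 4.** Every counter stays at most $B+1$. Indeed, its increments are at most $1$. After retirement, $\chi_t(\theta)>0$ forces $\bar U_t(p_t)=0$ and hence $X_t\le0$. It follows that, for every $\theta$ and $j$, the sequence
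$$Y_t^{\theta,j}=\chi_t(\theta)X_t\mathbf 1\{\ell_t=0,\ j_t=j\}$$
has sum at most $B+1$ over every time interval.

For any nonnegative sequence $(v_t)$, write $v_t=\int_0^\infty\mathbf 1\{v_t>u\}\,du$ and split each set $\{t:v_t>u\}$ into maximal intervals. The number of these intervals integrates to $v_1+\sum_t(v_{t+1}-v_t)_+$. Therefore
$$\sum_tv_tY_t^{\theta,j}\le(B+1)\Big(v_1+\sum_t(v_{t+1}-v_t)_+\Big).$$
Apply this with $v_t$ equal to the weight $w^j(\theta)$ in period $t$, and sum over $\theta$ and $j$. Since $\sum_\theta w^{j_t}(\theta)\chi_t(\theta)=1/2$, Lemma 3 gives
$$\mathbb E\sum_{t:\ell_t=0}X_t\le18JH(B+1).$$
By Lemma 1, $\mathbb E\sum_tX_t\le36JH(B+1)$.

At the greedy price, $V_t=p_t\bar U_t(p_t)$. At a probe, $V_t\le p_tq_t\le p_t\bar U_t(p_t)+\Gamma_t(q_t)$. So
$$V_t-p_ty_t\le X_t+8\epsilon+\Gamma_t(q_t)\mathbf 1\{t\text{ is a probe}\}.$$
The last term has expectation at most $\epsilon$. ∎

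**Proof of Lemma 5.** Say that level $q$ is *missed* in period $t$ if $p_t(q)$ exists and $\xi_b\ge q$ for $b=b_{\theta^*,t}(p_t(q))$. Let $N_t$ be the number of missed levels.

*Step 1: underestimation produces missed levels.* Let $p^*$ attain $V_t^*$. Put $D^*=D_t(p^*)$ and $\delta=V_t^*-V_t$, and suppose $\delta>5\epsilon$. Consider a level
$$q\in[D^*-\delta+\epsilon,\ D^*-3\epsilon].$$
Then $p^*q\ge V_t+\epsilon$, so $p_t(q)$ exists and is at most $p^*$. Hence $D_t(p_t(q))\ge D^*$, and (2) shows that $q$ is missed. Because $\delta\le D^*$, the displayed interval lies in $[\epsilon,1]$. It contains at least $\delta/\epsilon-5$ levels. In all cases, therefore,
$$V_t^*-V_t\le\epsilon(5+N_t).\tag{6}$$

*Step 2: an often missed level is detected.* Put $n_0=36JK^2\iota$. Call a level *heavy* in a block if it is missed in at least $n_0$ periods of the block.

Fix a block $I$ of scale $j$, and condition on its past and on $q=q_I$. Let $c$ be the least bin with $\xi_c\ge q$. If there is none, $q$ is never missed and the bounds below are trivial. Since $\xi$ is nondecreasing, $q$ is missed exactly when $p_t(q)$ exists and $b_{\theta^*,t}(p_t(q))\ge c$.

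For a candidate $\theta'$, let $n(\theta')$ count the periods of $I$ in which $q$ is missed and $U_{\theta',t}(p_t(q))\le\bar U_t(p_t(q))$. Whether a period counts is determined before its label is drawn. Only these periods contribute to $Z=Z_I(\theta^*,c,\theta')$, and each does so with probability $\epsilon/(2J\Gamma_t)$. When it does, $D_t(p_t)\ge q$, so conditionally
$$\mathbb E\exp\big(-2\Gamma_t(y_t-q+\Gamma_t/2)\big)\le e^{-\Gamma_t^2/2}\le1-\Gamma_t^2/3.$$
Since $\Gamma_t\ge\epsilon$, iterating over the block yields
$$\mathbb E\exp\Big(-2Z+\frac{\epsilon^2n(\theta')}{6J}\Big)\le1.$$
By Markov's inequality,
$$\mathbb P\big(n(\theta')\ge n_0/4,\ Z<\iota/4\big)\le e^{-\iota}.\tag{7}$$

Suppose $q$ is missed in $n\ge n_0$ periods of $I$. Since $\bar U_t\ge m_{j,t}$, the $w^j$-average of $n(\theta')$ is at least $n/2$. As $n(\theta')\le n$, the candidates with $n(\theta')\ge n/4$ have weight at least $1/3$. Averaging (7) over $\theta'$ and removing the conditioning gives
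$$\mathbb Ea_I(\theta^*)\ge\tfrac13\,\mathbb P(q_I\text{ is heavy in }I)-e^{-\iota}.$$

The set of heavy levels is a function of the states in $I$. By Lemma 1, the last probability is the expected number of heavy levels divided by $K$. Lemma 3 now shows that the expected number of pairs (block, heavy level), over all scales, is at most $33JKH$.

*Step 3: summing over time.* Fix $q$. Start from $[T]$ and halve every block in which $q$ is heavy. Single periods are never heavy. The number of resulting pieces is one more than the number of blocks in which $q$ is heavy, and $q$ is missed fewer than $n_0$ times in each piece. Thus
$$\mathbb E\sum_tN_t\le n_0(K+33JKH).$$
Together with (6), this proves the lemma. ∎

### A.2 Proofs for CAP

**Proof of Lemma 6.** We claim that, for every $D\in[0,1]$,
$$\mathbb E_{q\sim\nu_p}\big[f_p(q)(D-q)-\sigma|f_p(q)|\big]\le0.$$
This is immediate for the two point masses. In the third case $f_p$ has mean zero. We may then replace $D$ by the lower of the two levels without changing the expectation, and the claim follows.

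Since $|f_p(q)|\le\sum_hw_h|h(p,q)|$, the total weight is a nonnegative supermartingale. There are at most $10WT^2|\Theta|\le e^{\bar H}/T$ tests. By Ville's inequality, with probability at least $1-1/T$ every weight stays below $e^{\bar H}$. Using $\sigma\le1/4$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$\sigma\sum_th_t(y_t-q_t)-3\sigma^2\sum_t|h_t|\le\bar H.$$
By Hoeffding's lemma, Ville's inequality and a union bound, with probability at least $1-1/T$ we also have, for all tests and times,
$$\sigma\sum_th_t(D_t-y_t)-\frac{\sigma^2}8\sum_t|h_t|\le\bar H.$$
Adding the two inequalities gives (4). ∎

**Proof of Lemma 7.** All scores, bins and anchors in this proof belong to $\theta^*$. A price with score $s$ has demand within $2\sigma$ of $G(s)$. Demands in one bin differ by at most $2\Delta$.

By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, every full bin has $\bar y_{\theta^*}$ within $3\Delta$ of every demand in that bin. Work on this event and on the event of Lemma 6.

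*Anchors are accurate.* Let $c$ be the anchor of a mature level $q$. At least half of the first $n_2$ calls with level $q$ have score at least $c$, and hence demand at least $G(c)-2\sigma$. Apply (4) to the corresponding threshold test at the time of maturity. This gives
$$G(c)-2\sigma-q\le4\sigma+\frac{4\bar H}{\sigma n_2}\le5\sigma.$$
The opposite threshold test gives the reverse bound. Thus $|G(c)-q|\le7\sigma$.

Say that a call *exposes an error* if $q_t$ is mature and $|D_t-q_t|\ge8\Delta$.

*Errors in bins that are not full.* Monotonicity of $G$ gives
$$\operatorname{sgn}(s-c)\,(G(s)-G(c))=|G(s)-G(c)|.$$
The quantities $D_t-q_t$ and $G(s)-G(c)$ differ by at most $9\sigma$. So whenever the anchor test is nonzero,
$$h_t(D_t-q_t)\ge|D_t-q_t|-18\sigma.$$
This test is nonzero in at most $n_1(W/\Delta+1)$ calls. By (4), the sum of $|D_t-q_t|$ over them is at most $22\sigma n_1(W/\Delta+1)+2\bar H/\sigma$. The number that expose an error is therefore at most
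$$C\big(\sigma\iota/\Delta^4+\bar H/(\sigma\Delta)\big).\tag{8}$$

*Errors in full bins.* An exposed error in a full bin makes the bin test nonzero. Whenever that test is nonzero, $h_t(D_t-q_t)\ge2\Delta$. Since $4\sigma\le\Delta$, (4) allows at most $2\bar H/(\sigma\Delta)$ such calls.

The excluded events have probability at most $3/T$. Hence (8), with a larger constant, bounds the expected number of all exposed errors.

*Counting calls.* A call that selects a price for its immature levels draws an immature level with probability at least $1/2$. The expected number of these calls is at most $2n_2(1/\sigma+1)\le C\bar H/\sigma^3$. In any other call, the price is uniform and every $\nu_p$ puts mass at least $1/2$ on mature levels. If the forecaster errs in such a call, an error is exposed with probability at least $1/(2(K+1))$. Multiplying (8) by $2(K+1)$ completes the proof. ∎

### A.3 Proofs of the Lower Bounds

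Both proofs use $\mathcal P_t=[0,1]$ and, for $k\in[K]$,
$$\delta=\frac1{4K},\qquad q_k=\frac12-k\delta,\qquad P_k=\frac1{4q_k}.$$
Then $1/2<P_1<\dots<P_K=1$ and $P_kq_k=1/4$. A price $p$ *plays arm* $k(p)=\min\{k:p\le P_k\}$. Utilities will depend on the price only through $k(p)$.

**Proof of Proposition 1.** This is the standard construction with one raised price, repeated $m$ times. Let $n=\lfloor T/m\rfloor$, $K=4\lceil n^{1/3}\rceil$ and $G(u)=u$ on $[0,1]$. Present each context $i\in[m]$ for $n$ consecutive periods, and fill the remaining periods arbitrarily. For $\theta\in[K]^m$ put
$$g_\theta(i,p)=q_{k(p)}+\delta\,\mathbf 1\{k(p)=\theta_i\}.$$
This is nonincreasing in $p$.

Draw $\theta$ uniformly, fix $i$, and condition on the other coordinates. Compare with the model that raises no arm at context $i$. Each play of arm $\theta_i$ at this context contributes at most $16\delta^2/3$ to the Kullback–Leibler divergence from that model. Up to the end of the $i$th run, the divergence averaged over $\theta_i$ is at most $n/(3K^3)\le1/192$.

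By Pinsker's inequality, in each period of the run the policy plays $\theta_i$ with probability at most $1/K+1/\sqrt{384}<1/2$. Any other arm loses at least $\delta/2$. The expected regret is at least $mn\delta/4=\Omega(m^{1/3}T^{2/3})$. ∎

**Proof of Theorem 3.** Set
$$m=\lceil(T\log T)^{1/15}\rceil,\qquad K=512m^4,\qquad\rho=\frac1{32m},\qquad\sigma=\frac1{300mK},$$
$$n_1=\Big\lfloor\frac{K^2}{4\log T}\Big\rfloor,\qquad n=m^3n_1,\qquad N=\lceil100K\log T\rceil.$$
For large $T$ we have $T\le Kn/2$, $N\le T$ and $Km^3\le T$.

A context is a table $x\in[0,1]^{N\times K}$ with nonincreasing rows. The class consists of the functions $g_\theta(x,p)=x_{\theta,k(p)}$ for $\theta\in[N]$.

*Step 1: a random link for one arm.* Fix $k$. Split the first $n$ plays of arm $k$ into $m$ *stages*. Each stage consists of $m^2$ *windows* of $n_1$ plays. Define the target mean $\mu_i=q_k+a\sigma$ if play $i$ lies in stage $a$, and $\mu_i=q_k$ for $i>n$.

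Draw $\omega=(\tau,\alpha,\beta)$ with independent components. Here $\tau$ is a uniform window, $\alpha\sim\mathrm{Ber}(1/2)$ and $\beta\sim\mathrm{Ber}(\rho)$. Let $a$ be the stage containing $\tau$, and put $s_0=(a-1)\sigma$ and $s_1=s_0+4\sigma$.

Define a continuous function $G_k$ on $[0,2\delta]$ with $G_k(0)=q_k$ and the following slopes:

- slope $1$ on $[0,s_0]$;
- slope $\alpha$ on $[s_0,s_1]$;
- slope $\beta$ on $[s_1,s_1+2\sigma/\rho]$;
- then slope $1$ until the value $q_k+\delta$ is reached, and slope $0$ afterwards.

Since $s_1+2\sigma/\rho\le69m\sigma\le\delta$, this is well defined and $G_k(2\delta)=q_k+\delta$.

*Step 2: scores that keep the mean fixed.* Play $i$ receives a score $s\in[0,2\delta]$ and has outcome $y\sim\mathrm{Ber}(G_k(s))$. The score may depend on $\tau$, on earlier outcomes of this arm, and on those of the bits $\alpha,\beta$ that have been *disclosed*. While a bit is undisclosed, let $\pi$ (for $\alpha$) or $\pi'$ (for $\beta$) be its conditional probability of being $1$ given this information. Initially $\pi=1/2$ and $\pi'=\rho$. The rules are as follows.

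- **(a)** Before stage $a$, and for $i>n$, use $s=\mu_i-q_k$.
- **(b)** In stage $a$ before $\tau$, use $s=s_0+\sigma/\pi$. The demand is $q_k+s_0+\alpha\sigma/\pi$.
- **(c)** At the start of $\tau$, disclose $\alpha$. If $\alpha=0$, use $s=s_1+\sigma/\pi'$ during $\tau$. The demand is $q_k+s_0+\beta\sigma/\pi'$.
- **(d)** Disclose all remaining bits as soon as $\tau$ ends, or $\alpha=1$ is disclosed, or $\pi$ leaves $[1/4,3/4]$, or $\pi'$ leaves $[\rho/2,2\rho]$. From then on, use the least solution of $G_k(s)=\mu_i$.

In each case, the outcome has conditional mean exactly $\mu_i$ given the disclosed information. Only rule (b) changes $\pi$, and only rule (c) changes $\pi'$. By Bayes' formula both follow the recursion
$$\pi\leftarrow\pi+\sigma(1-\pi)\frac{y-\mu_i}{\mu_i(1-\mu_i)}.\tag{9}$$

The joint law of $\omega$ and the outcomes can therefore be generated in a second, *deferred* way. Draw a t' independent sequence $y_i\sim\mathrm{Ber}(\mu_i)$, called the *tape*, and an independent uniform $\tau$. Run (9), and draw each bit only when it is disclosed, with the current value of $\pi$ or $\pi'$ as its probability. The two descriptions give every successive outcome and disclosure the same conditional law, so they agree.

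*Step 3: the environment.* Draw $\theta^*$ uniformly from $[N]$, and draw $\omega_{\theta^*,k}$ independently for each arm. Define the link by
$$G\big(2\delta(K-k)+s\big)=G_k(s),\qquad0\le s\le2\delta,$$
and extend it with slope $1$ on both sides until it reaches $0$ and $1$. It is nondecreasing and $1$-Lipschitz, so $F(u)=1-G(-u)$ is admissible. Both $F$ and $g_0=g_{\theta^*}$ are fixed before period $1$.

The entry $x_{\theta,k}$ of the current context is $2\delta(K-k)$ plus the score of candidate $\theta$ for the next play of arm $k$. For $\theta^*$, this score is computed from $\omega_{\theta^*,k}$. For every other candidate, it is computed by the deferred procedure from the observed outcomes of arm $k$, with private independent draws of $\tau$, $\alpha$ and $\beta$. The rows are nonincreasing, and the contexts depend on outcomes only through the past. They are thus admissible adaptive contexts.

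The process of an arm advances only when the arm is played, so we may generate all of it in advance. By Step 2, the experiment has the following equivalent description:

1. Draw independent tapes for the $K$ arms.
2. Given the tapes, draw all the $\omega_{\theta,k}$ independently by the deferred procedure.
3. Draw $\theta^*$ uniformly and independently of everything else.

In this description, the contexts, prices and outcomes do not depend on $\theta^*$.

*Step 4: revenue of the policy.* The history and the current context use only tape entries that have already been observed. Hence play $i$ of arm $k$ results in a sale with conditional probability $\mu_i\le q_k+m\sigma$. In every period,
$$\mathbb E\,p_ty_t\le\tfrac14+m\sigma.\tag{10}$$

*Step 5: revenue of the benchmark.* Let $\mathcal T$ be the following event on the tapes. For every arm and every possible window $\tau$, the recursion for $\pi$ stays in $[1/4,3/4]$ from the start of the stage to the start of $\tau$, and the recursion for $\pi'$ stays in $[\rho/2,2\rho]$ through the end of $\tau$.

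Until it leaves its range, each recursion is a martingale with increments of size at most $4\sigma$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal T^c)\le2Km^3\Big(e^{-1/(512m^2n_1\sigma^2)}+e^{-\rho^2/(128n_1\sigma^2)}\Big)\le4/T.$$

Call play $i$ of arm $k$ *good for* $\theta$ if $\omega_{\theta,k}$ has $i\in\tau$, $\alpha=0$ and $\beta=1$. Given tapes in $\mathcal T$, for $i\le n$ this has probability at least
$$\frac1{m^3}\cdot\frac14\cdot\frac\rho2=\frac2K.$$

Fix a vector of play counts with total less than $T$. At least $K/2$ arms have been played fewer than $n$ times. So each candidate, independently, has an arm whose next play is good with probability at least $1-1/e$. By Hoeffding's inequality, at least half of the candidates have such an arm, except with probability $e^{-N/50}\le T^{-2K}$. There are at most $T^K$ count vectors. Thus, except with probability $T^{-K}$, the conclusion holds for all of them, including those produced by the policy.

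The index $\theta^*$ is independent of all these variables. Therefore, in each period and for large $T$, with probability at least $1/4$ the event $\mathcal T$ holds and the next play of some arm $k$ is good for $\theta^*$. Rule (c) then applies, and the demand of that arm is at least $q_k+\sigma/(2\rho)=q_k+16m\sigma$. The price $P_k$ then earns at least $1/4+8m\sigma$. In every other case, each $P_k$ earns at least $1/4$. Hence
$$\mathbb E\sup_ppD_t(p)\ge\tfrac14+2m\sigma.$$

Together with (10), this gives
$$\mathbb ER_T\ge Tm\sigma=\frac T{300K}\ge c\,T^{11/15}(\log T)^{-4/15}.$$
This is an average over $\theta^*$ and $(\omega_{\theta^*,k})_{k\in[K]}$, so the bound holds for at least one fixed value of these variables. ∎
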